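# Distributionally Robust Allocation with Costly Verification: The Price of Limited Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal assigns one good, without payments, to an incumbent or to one of $n$ competitors. Each agent privately knows the value he would create, and the principal can verify it at a cost. She knows bounds on the supports and means of these types, and the incumbent is the unique agent with the largest guaranteed mean. She maximizes her worst-case expected payoff over ex-post incentive compatible mechanisms. Bayrak, Koçyiğit, Kuhn and Pınar showed that a favored-agent mechanism is Pareto robustly optimal both under arbitrary dependence and under mutual independence. We show that this extends to no level of independence in between: for every $2\le k\le n$, there is an open set of instances with $k$-wise independent types in which no randomization over favored-agent mechanisms is Pareto robustly optimal. We then prove tight limits for all worst-case optimal mechanisms, assuming that every competitor can beat the incumbent's guaranteed mean net of verification costs. For fixed $k$, the best guaranteed probability of acting on a small lead $\varepsilon$ over that mean has order $\varepsilon^{1/\lfloor k/2\rfloor}+1/n$, with instance-dependent constants. The best guaranteed share of the surplus that their mechanism for independent types earns under independence is $1/n$ for $k=2$, is $(1+o(1))(k-1)^2/n$ for $k=o(\sqrt n)$, and tends to one if $k/\sqrt n\to\infty$. Finally, if the incumbent is merely independent of any $k-1$ competitors, we determine exactly which thresholds at or above his guaranteed mean are optimal.

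## 1. Introduction

A principal ("she") has a single good, and several agents ("he") want it. Each agent knows his type, which is the value that the principal obtains if he receives the good. Money cannot change hands, but the principal can pay to check a claim. A foundation that must decide whether to renew a grant or to redirect it to a new applicant faces a problem of this kind.

Ben-Porath et al. [3] solve this problem for independent types with a known distribution. Their *favored-agent mechanisms* hand the good to a designated agent unless some rival's report, net of the verification cost, passes a threshold. In that case the agent with the best net report is verified and wins.

Bayrak et al. [2] replace the known distribution with a *Markov ambiguity set*, which only bounds the supports and means of the types. Many mechanisms are then worst-case optimal, including one that ignores all reports. The substantive question is how much can be earned outside the worst case without giving up worst-case optimality. Bayrak et al. answer it with two Pareto robustly optimal mechanisms. Both favor the agent with the largest guaranteed mean, whom we call the incumbent. Under arbitrary dependence the threshold is his highest possible type. Under mutual independence it drops to his guaranteed mean. We call the second mechanism the *benchmark*.

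Mutual independence is a demanding assumption. A principal may be confident that no small group of agents is correlated and still be unable to rule out dependence in larger groups. We therefore ask how far the results of [2] can be extended to $k$-wise independent types. With $n$ competitors, the two settings of [2] are the endpoints $k=1$ and $k=n+1$.

The difficulty is that the threshold test asks whether *at least one* competitor is strong. This event involves all competitors, so nature can correlate it with the incumbent's type. The principal then tends to drop the incumbent just when he is most valuable. She avoids this risk if the probability of dropping him is a polynomial of degree less than $k$ in the number of strong competitors. Our lower bounds show that, near ties, every optimal mechanism must behave like a low-degree polynomial.

We assume throughout that the incumbent is unique. Our contributions are the following.

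(i) For every $2\le k\le n$, the benchmark is not optimal under $k$-wise independence if at least $k$ competitors can pass its threshold. The smallest safe increase of the threshold decays exponentially in $k$. On an open set of instances, no randomization over favored-agent mechanisms is Pareto robustly optimal.

(ii) Suppose that every competitor can lead the incumbent's guaranteed mean by $\varepsilon$, net of costs. The benchmark always acts on such a lead. For fixed $k$ and small $\varepsilon$, the best probability that an optimal mechanism can guarantee has order $\varepsilon^{1/\lfloor k/2\rfloor}+1/n$. The constants depend on $k$ and on explicit parameters of the instance.

(iii) Suppose that every competitor can pass the benchmark's threshold. An optimal mechanism can then secure a constant share of the benchmark's surplus under all independent distributions if and only if $k=\Omega(\sqrt n)$. For $k=o(\sqrt n)$, the best share is asymptotic to $(k-1)^2/n$.

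(iv) If the incumbent is independent of any $k-1$ competitors but the competitors may depend on each other, we give a necessary and sufficient condition for a threshold at or above the benchmark's to be optimal. Its endpoint cases give the two thresholds of [2].

*Literature Review.* Bayrak et al. [2] is the closest work, and we adopt its model. Pareto robust optimality is due to Iancu and Trichakis [12]. Chen et al. [7] also derive robust mechanisms for costly verification from information about means. Neither [2] nor [7] treats intermediate levels of independence.

Limited independence has been studied for posted prices and prophet inequalities [6, 8], for contention resolution [11], and in distributionally robust optimization [17]. Gravin and Wang [10] show that Myerson's mechanism can lose almost all of its revenue under pairwise independence, but keeps a constant fraction under 3-wise independence. These works fix the marginals and compare expected values. Here the worst-case value is the same for every $k$, and the cost of limited independence appears outside the worst case.

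Several of our tools are borrowed. The extremal polynomial problem in Section 2 and its Chebyshev analysis come from Linial and Nisan's work on approximate inclusion-exclusion [13]. The matching derivative bound is the argument used by Nisan and Szegedy [14]. The duality between limited independence and polynomials is developed in [4, 5]. Theorem 1(ii) adapts the Bonferroni argument of Even et al. [9]. The proof of Theorem 3 uses the sample spaces of Alon et al. [1], and it combines duality with hypercontractivity in the spirit of [16]. To our knowledge, the reduction from arbitrary verification mechanisms (Lemma 1) and the resulting theorems are new.

Section 2 sets up the model. Sections 3 and 4 treat $k$-wise independent types and dependent competitors, respectively. Section 5 evaluates the bounds numerically, and Section 6 concludes. The proofs are in the appendix.

*Notation.* We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. The vector $\boldsymbol t_{-i}$ omits component $i$ of $\boldsymbol t$, and $\mathbb 1_E$ is the indicator of $E$. Random variables are $k$-wise independent if any $k$ of them are mutually independent.

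## 2. Problem Statement and Preliminaries

There are agents $0,1,\dots,n$, where $n\ge2$. Agent $i$ has a type $t_i\in[\underline t_i,\overline t_i]$, which can be verified at cost $c_i>0$. Its mean lies in $[\underline\mu_i,\overline\mu_i]$, where $0\le\underline t_i<\underline\mu_i<\overline\mu_i<\overline t_i<\infty$. We assume that $\underline\mu_0>\underline\mu_j$ for all $j\in[n]$. Agent $0$ is the *incumbent*, and the others are *competitors*. We abbreviate

$$a=\underline t_0,\quad b=\overline t_0,\quad \mu=\underline\mu_0,\quad x_i=t_i-c_i,\quad \overline x_j=\overline t_j-c_j,\quad y=\max_{j\in[n]}x_j .$$

We call $x_i$ the *net type* of agent $i$, and we let $N$ be the number of competitors with $x_j>\mu$.

A mechanism consists of Borel functions $p_i$ and $q_i$ of the reports. Agent $i$ receives the good with probability $p_i$, and he both receives it and is verified with probability $q_i$. As in [2], feasibility and ex-post incentive compatibility require

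$$0\le q_i\le p_i,\qquad \sum_i p_i\le1,\qquad p_i(\boldsymbol t)\ge p_i(t_i',\boldsymbol t_{-i})-q_i(t_i',\boldsymbol t_{-i})\quad\forall i,\boldsymbol t,t_i'.$$

The principal's payoff is $u(\boldsymbol t)=\sum_i(p_i(\boldsymbol t)t_i-q_i(\boldsymbol t)c_i)$. A mechanism is *optimal* for an ambiguity set $\mathcal P$ if it maximizes $\inf_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[u]$. It is *Pareto robustly optimal* if, in addition, no mechanism earns at least as much under every $\mathbb P\in\mathcal P$ and more under some $\mathbb P\in\mathcal P$.

**Definition 1 (Ambiguity Sets).** Let $1\le k\le n+1$. Among the distributions that respect the support and mean bounds, $\mathcal P_k$ contains those under which the types are $k$-wise independent. The larger set $\widehat{\mathcal P}_k$ contains those under which $t_0$ is independent of $(t_j)_{j\in S}$ for every $S\subseteq[n]$ with $|S|\le k-1$.

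Each of these sets contains the point mass at $\underline{\boldsymbol\mu}$, under which no mechanism earns more than $\mu$. Always choosing the incumbent earns at least $\mu$. Thus, a mechanism is optimal exactly when its expected payoff is at least $\mu$ throughout the ambiguity set.

**Definition 2 (Overruling Mechanism).** Let $\psi(\boldsymbol t_{-0})\in[0,1]$ be a Borel function. With probability $1-\psi$, the mechanism $\mathsf M(\psi)$ gives the good to the incumbent without verification. With probability $\psi$, it verifies and selects the lowest-indexed agent with the highest net type, who may be the incumbent.

This mechanism is incentive compatible because $p_i-q_i$ does not depend on $t_i$. Its payoff is

$$u(\boldsymbol t)=t_0+\psi(\boldsymbol t_{-0})\max\{-c_0,\,y-t_0\}.\tag{1}$$

The *favored-agent mechanisms* with favored agent $0$ and threshold $\nu$ are $\mathsf M(\mathbb 1_{y>\nu})$ and $\mathsf M(\mathbb 1_{y\ge\nu})$. They are called type (i) and type (ii) in [2], and we use the term only for these two tie-breaking rules. Other favored agents are obtained by exchanging roles. By [2, Theorems 4 and 6], $\mathsf M(\mathbb 1_{y\ge b})$ is Pareto robustly optimal for $\mathcal P_1$, and the benchmark $\mathsf M(\mathbb 1_{y>\mu})$ is Pareto robustly optimal for $\mathcal P_{n+1}$.

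Our lower bounds cover all mechanisms. For any $(\boldsymbol p,\boldsymbol q)$, set

$$\varphi_i(\boldsymbol t_{-i})=\sup_{t_i}\big(p_i(\boldsymbol t)-q_i(\boldsymbol t)\big),$$

and call $\psi=1-\varphi_0$ its *overruling probability*. This agrees with Definition 2. By incentive compatibility, the incumbent wins with probability at least $1-\psi$, however low his type.

Two positive parameters of the instance will recur:

$$s=\min\{\mu-a,\ b-\mu,\ c_0\},\qquad \theta=\min_{j\in[n]}\frac{\min\{\overline\mu_j,\mu\}-\underline\mu_j}{\overline t_j-\underline\mu_j}<1.$$

For $h>\mu$, let $J(h)=\{j\in[n]:\overline x_j\ge h\}$. For $A\subseteq J(h)$, the profile $\boldsymbol t^{A,h}$ gives competitor $j$ the type $h+c_j$ if $j\in A$ and the type $\underline\mu_j$ otherwise.

A *test at level $h$* is a finitely supported random pair $(\tau,B)$ with $B\subseteq J(h)$, $a\le\tau\le\min\{b,h+c_0\}$ and $\mathbb E[\tau]=\mu$. It induces a type distribution as follows. Keep each element of $B$ independently with probability $\theta$, call the resulting set $A$, and use the types $(\tau,\boldsymbol t^{A,h})$. The overruling probability given $B$ is

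$$f(B)=\sum_{A\subseteq B}\theta^{|A|}(1-\theta)^{|B|-|A|}\,\psi(\boldsymbol t^{A,h}).$$

**Lemma 1.** *For any mechanism and any test at level $h$, the induced distribution satisfies*

$$\mathbb E[u]-\mu\le\mathbb E[f(B)(h-\tau)].\tag{2}$$

*This distribution belongs to $\mathcal P_k$ if $\tau$ and the indicators $\mathbb 1_{j\in B}$ are $k$-wise independent. It belongs to $\widehat{\mathcal P}_k$ if $\tau$ is independent of $B\cap S$ whenever $|S|\le k-1$. Every mechanism that is optimal for either set has $f(\emptyset)=0$.*

A general mechanism could use some reports to predict a competitor's type and then skip his verification. The random deletion makes this unprofitable, so only $\psi$ appears in (2).

We mostly take $\tau=\mu+s\sigma$, where $\sigma$ is a uniform random sign. If $\sigma$ and the indicators $\mathbb 1_{j\in B}$ are $k$-wise independent, then Lemma 1, applied to $\sigma$ and to $-\sigma$, shows that every mechanism optimal for $\mathcal P_k$ satisfies

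$$s\,\big|\mathbb E[\sigma f(B)]\big|\le(h-\mu)\,\mathbb E[f(B)].\tag{3}$$

The next lemma is our tool for proving optimality. Call a polynomial $Q$ *admissible* if $Q(0)=0$ and $0\le Q(l)\le1$ for all $l\in[n]$.

**Lemma 2.** *Let $\mathcal P$ be $\mathcal P_k$ or $\widehat{\mathcal P}_k$.*

*(i) $\mathsf M(\psi)$ is optimal for $\mathcal P$ if and only if $\mathbb E_{\mathbb P}[\psi\max\{-c_0,y-t_0\}]\ge0$ for all $\mathbb P\in\mathcal P$ with $\mathbb E_{\mathbb P}[t_0]=\mu$.*

*(ii) If $Q$ is admissible and has degree at most $k-1$, then $\mathsf M(Q(N))$ is optimal for $\mathcal P$.*

This leads to the linear program of Linial and Nisan [13],

$$\rho(n,d)=\max\Big\{\min_{l\in[n]}Q(l)\ :\ Q\text{ admissible},\ \deg Q\le d\Big\}.$$

Note that $\rho(n,0)=0$ for $n\ge1$ and that $\rho(n,d)=1$ for $d\ge n$. We set $\rho(0,d)=1$. The following estimates are classical [13, 14].

**Lemma 3.** *For $n\ge2$ and $d\ge1$, we have $\rho(n,d)\ge\tanh^2(d\operatorname{artanh}n^{-1/2})$. Every admissible $Q$ of degree at most $d$ satisfies $Q(1)\le d^2/(n-d^2)$ if $d^2<n$, and $Q(1)\le1/n$ if $d=1$.*

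## 3. Markov Ambiguity Sets with $k$-Wise Independent Types

We begin with the thresholds that remain optimal.

**Theorem 1.** *Let $2\le k\le n$, and consider a favored-agent mechanism with favored agent $0$ and threshold $\nu\ge\mu$.*

*(i) It is not optimal for $\mathcal P_k$ if $\nu<\mu+s(\theta/2)^k$ and at least $k$ competitors have $\overline x_j>\nu$.*

*(ii) It is optimal for $\mathcal P_k$ if $k\ge10$ and $\nu\ge\mu+8(\mu-a)e^{-(k-1)/4}$.*

In particular, the benchmark can fail even if any $n$ of the $n+1$ types are independent. One might hope that a higher threshold always restores Pareto robust optimality. It does not.

**Theorem 2.** *Let $2\le k\le n$, and suppose that the $k$-th largest of $\overline x_1,\dots,\overline x_n$ lies strictly between $\overline\mu_0$ and $\mu+s(\theta/2)^k$. Then no randomization over favored-agent mechanisms is Pareto robustly optimal for $\mathcal P_k$. For all such $n$ and $k$, this condition defines a nonempty open set of instances.*

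We illustrate the argument for $n=k=2$ with an example that has a wider margin than the theorem requires. The incumbent has type range $[1,7]$, mean range $[4,4.2]$ and cost $3$. Each competitor has type range $[0,5.5]$, mean range $[2,3]$ and cost $1$. The uniform distribution on

$$(1,0,0),\qquad(7,5.5,0),\qquad(7,0,5.5),\qquad(1,5.5,5.5)$$

belongs to $\mathcal P_2$. Under it, favoring the incumbent with a threshold that the competitors can pass earns at most $(1+3\cdot4.5)/4<4$. An optimal favored-agent mechanism must therefore always choose the incumbent. That rule is dominated by overruling exactly when $x_1>4.2$, because $t_0$ and $t_1$ are independent.

We now allow arbitrary mechanisms. The next theorem determines, up to constant factors, how strongly an optimal mechanism can respond to a competitor who is ahead.

**Theorem 3.** *Let $2\le k\le n$ and $m=\lfloor k/2\rfloor$. There is a constant $C_k$, depending only on $k$, for which the following hold.*

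*(i) Some mechanism $\mathsf M(\psi)$ is optimal for $\mathcal P_k$ and satisfies, whenever $\varepsilon=y-\mu>0$,*

$$\psi\ \ge\ \frac1{C_k}\left(\frac1n+\min\Big\{1,\Big(\frac{\varepsilon}{\mu-a}\Big)^{1/m}\Big\}\right).$$

*(ii) If $\varepsilon>0$ and $\overline x_j\ge\mu+\varepsilon$ for all $j\in[n]$, then every mechanism that is optimal for $\mathcal P_k$ satisfies*

$$\frac1n\sum_{j\in[n]}\psi\big(\boldsymbol t^{\{j\},\mu+\varepsilon}\big)\ \le\ \frac{C_k}{\theta}\left(\frac1n+\Big(\frac\varepsilon s\Big)^{1/m}\right).$$

For the benchmark, the left-hand side in (ii) equals one. An optimal mechanism, by contrast, must almost always pass over a lone leader when $n$ is large and his lead is small. Moving from $k=2m$ to $k=2m+1$ does not improve the rate.

The mechanism in (i) is explicit. For a suitable multiple $\Lambda$ of $\mu-a$, it uses

$$z_j=\min\Big\{1,\big((x_j-\mu)^+/\Lambda\big)^{1/m}\Big\},\qquad Z=\sum_{j\in[n]}z_j,\qquad \psi=\frac12\Big(\frac Nn+\frac Z{1+Z}\Big).\tag{4}$$

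The idea behind (ii) is as follows. Let $F(L)$ be the average overruling probability when $B$ is a uniform subset of $L$ competitors. Under $(2m+1)$-wise independence, nature can make $B$ empty with probability of order $L^{-m}$ and correlate this event with the incumbent's type. Optimality then forces $F(L)/L$ to be close to a polynomial of degree less than $2m$ until $L$ reaches the order of $\min\{n,(s/\varepsilon)^{1/m}\}$. As $F(L)/L\le1/L$, this polynomial is small on the upper half of that range. It is therefore also small at $L=1$.

Next, we measure the loss in payoff. Let $u^\circ$ be the payoff of the benchmark.

**Definition 3 (Surplus Share).** The *surplus share* of an optimal mechanism is the largest $\gamma\in[0,1]$ with

$$\mathbb E_{\mathbb P}[u]-\mu\ \ge\ \gamma\,\big(\mathbb E_{\mathbb P}[u^\circ]-\mu\big)\qquad\forall\,\mathbb P\in\mathcal P_{n+1}.$$

We write $\gamma_k^\star$ for its supremum over all mechanisms that are optimal for $\mathcal P_k$.

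Thus, $\gamma_k^\star$ describes what a principal who guards against all of $\mathcal P_k$ can still earn when the types are in fact independent.

**Theorem 4.** *Let $2\le k\le n$, and suppose that $\overline x_j>\mu$ for all $j\in[n]$. Then $\gamma_2^\star=1/n$, and*

$$\tanh^2\frac{k-1}{\sqrt n}\ \le\ \rho(n,k-1)\ \le\ \gamma_k^\star\ \le\ \frac{(k-1)^2}{n-(k-1)^2},$$

*where the last inequality requires $(k-1)^2<n$. Hence $\gamma_k^\star=(1+o(1))(k-1)^2/n$ if $k=o(\sqrt n)$, and $\gamma_k^\star\to1$ if $k/\sqrt n\to\infty$.*

These bounds involve neither the costs nor the type ranges. A natural alternative is to draw $k-1$ competitors at random and to overrule only if one of them has $x_j>\mu$. This secures a share of only $(k-1)/n$. Chebyshev polynomials make the dependence on $k-1$ quadratic, and no mechanism does asymptotically better.

**Remark 1.** The upper bound in Theorem 4 comes from distributions with small leads. It bounds a ratio of surpluses and does not imply a large additive loss. Indeed, Theorem 1(ii) shows that the principal can always act on leads above a level that is exponentially small in $k$. $\square$

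## 4. Markov Ambiguity Sets with Dependent Competitors

The optimality proof for the benchmark in [2] uses only that the incumbent is independent of the vector of competitors. The sets $\widehat{\mathcal P}_k$ weaken precisely this property. They also allow the competitors to share a common trend. For these sets, the barrier at $k\approx\sqrt n$ persists for leads of fixed size.

For $\nu\ge\mu$, let $n(\nu)$ be the number of competitors with $\overline x_j>\nu$, and set

$$w(\nu)=\min\{c_0,(b-\nu)^+\},\qquad\kappa(\nu)=\frac{\mu-a}{\nu-a}\cdot\frac{w(\nu)}{w(\nu)+\nu-\mu}.$$

The function $\kappa$ decreases continuously from $\kappa(\mu)=1$ to $\kappa(b)=0$.

**Theorem 5.** *Let $1\le k\le n+1$.*

*(i) For $\nu\ge\mu$, the mechanism $\mathsf M(\mathbb 1_{y>\nu})$ is optimal for $\widehat{\mathcal P}_k$ if and only if $\kappa(\nu)\le\rho(n(\nu),k-1)$.*

*(ii) Let $\mu<h<b$, and suppose that $\overline x_j\ge h$ for all $j\in[n]$. Then every mechanism that is optimal for $\widehat{\mathcal P}_k$ satisfies $\psi(\boldsymbol t^{A,h})\le\rho(n,k-1)/(\theta\kappa(h))$ for some nonempty $A\subseteq[n]$.*

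For $k=1$ and $n(\nu)\ge1$, the condition in (i) reads $\nu\ge b$. For $k=n+1$, it holds for all $\nu\ge\mu$. These are the thresholds of [2, Theorems 3 and 5]. Between the endpoints, the critical threshold can depend on the verification cost $c_0$.

By Lemma 2(ii), some optimal mechanism has $\psi\ge\rho(n,k-1)$ whenever $y>\mu$. Part (ii) is therefore tight up to the factor $\theta\kappa(h)$.

## 5. Numerical Illustration

Let $n=100$, $a=0$, $\mu=1$, $b=2$ and $c_0\ge1$, and let $\overline x_j\ge2$ for all competitors. By Theorem 5(i), the smallest threshold $\nu\ge1$ that is optimal for $\widehat{\mathcal P}_k$ equals $2/(1+\rho(100,k-1))$. The table evaluates Lemma 3 and Theorem 4, with intervals rounded outward.

| $k$ | Share from drawing $k-1$ competitors | Best share $\gamma_k^\star$ | Smallest threshold for $\widehat{\mathcal P}_k$ |
|---|---|---|---|
| 2 | 0.01 | 0.01 | [1.98, 1.99] |
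| 3 | 0.02 | [0.039, 0.042] | [1.92, 1.93] |
| 4 | 0.03 | [0.085, 0.099] | [1.82, 1.85] |
| 6 | 0.05 | [0.214, 0.334] | [1.50, 1.65] |
| 11 | 0.10 | [0.582, 1] | [1, 1.27] |
| 21 | 0.20 | [0.930, 1] | [1, 1.04] |

Pairwise independence secures 1% of the benchmark's surplus. Independence within groups of 21 of the 101 agents secures at least 93%.

## 6. Conclusions

The Pareto robust optimality of favored-agent mechanisms, established in [2] for the two extreme levels of independence, can fail at every level in between. Richer mechanisms recover part of the loss. Under the assumptions of Theorems 3 and 4, we have determined how large this part is.

Three questions remain open. We have not exhibited a Pareto robustly optimal mechanism for the instances of Theorem 2. The two exponential rates in Theorem 1 have different bases. Finally, our bounds on $\gamma_k^\star$ match only up to a constant factor when $k$ is proportional to $\sqrt n$.

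## Appendix. Proofs

**Proof of Lemma 1.** Incentive compatibility gives $p_i-q_i\le\varphi_i\le p_i$. As in [3], we use this to eliminate $q_i$. At any profile where all net types are at most $h$,

$$u\le\sum_i\varphi_it_i+\sum_i(p_i-\varphi_i)x_i\le h+\sum_i\varphi_i(\boldsymbol t_{-i})(t_i-h).$$

Every profile in the support of the induced distribution has this property.

Fix a competitor $j$. Condition on $\tau$, on $B$ and on the deletion decisions for all other competitors. This determines $\boldsymbol t_{-j}$. By the choice of $\theta$, the conditional mean of $t_j$ lies in $[\underline\mu_j,\min\{\overline\mu_j,\mu\}]$. Hence the mean bounds hold, and $\mathbb E[\varphi_j(\boldsymbol t_{-j})(t_j-h)]\le0$. It follows that

$$\mathbb E[u]\le h+\mathbb E[(1-f(B))(\tau-h)],$$

which is (2). The independence claims hold because $t_j$ is a function of $\mathbb 1_{j\in B}$ and of a separate independent coin.

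Finally, earning $\mu$ at the profile $\underline{\boldsymbol\mu}$ requires $p_0=1$ and $q_0=0$ there. Thus $f(\emptyset)=0$. $\blacksquare$

**Proof of Lemma 2.** In (i), necessity follows from (1). For sufficiency, take any $\mathbb P\in\mathcal P$ and replace $t_0$ with

$$a+(t_0-a)\frac{\mu-a}{\mathbb E_{\mathbb P}[t_0]-a}\ \in\ [a,t_0].$$

The new distribution lies in $\mathcal P$ and gives the incumbent mean $\mu$, so its expected payoff is at least $\mu$. The payoff (1) is nondecreasing in $t_0$. The original expected payoff is therefore also at least $\mu$.

For (ii), note that $Q(N)\max\{-c_0,y-t_0\}\ge Q(N)(\mu-t_0)$, because $Q(N)=0$ unless $y>\mu$. Moreover, $Q(N)$ is a linear combination of products of at most $k-1$ indicators $\mathbb 1_{x_j>\mu}$. Each such product is independent of $t_0$. The right-hand side thus has mean zero when $\mathbb E[t_0]=\mu$, and (i) applies. $\blacksquare$

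**Proof of Lemma 3.** Let $T(l)$ be the Chebyshev polynomial of degree $d$ evaluated at $(n+1-2l)/(n-1)$. Then $|T|\le1$ on $[1,n]$, and $T(0)=\cosh(2d\operatorname{artanh}n^{-1/2})$. The polynomial $(T(0)-T(l))/(T(0)+1)$ is admissible. On $[n]$ it is at least $(T(0)-1)/(T(0)+1)$, which is the stated lower bound.

Now let $Q$ be admissible, and set $D=\max_{[0,n]}|Q'|$. Every point of $[0,n]$ is within $1/2$ of an integer, so $Q$ ranges over an interval of length at most $1+D$. Markov's inequality for polynomials gives $D\le d^2(1+D)/n$. Hence $Q(1)\le D\le d^2/(n-d^2)$. If $d=1$, then $Q(1)=Q(n)/n\le1/n$. $\blacksquare$

**Proof of Theorem 1.** *Part (i).* We prove a slightly more general claim.

*Claim. If $\mathsf M(\Phi(y))$ is optimal for $\mathcal P_k$, $\mu<h<\mu+s(\theta/2)^k$ and $|J(h)|\ge k$, then $\Phi(h)=0$.*

Let $B$ be a uniform subset of $k$ fixed elements of $J(h)$, and let $\sigma=(-1)^{|B|}$. Then $\sigma$ and the indicators of $B$ are $k$-wise independent. As $f(\emptyset)=0$, we have $f(B)=\Phi(h)(1-(1-\theta)^{|B|})$. Thus $|\mathbb E[\sigma f(B)]|=\Phi(h)(\theta/2)^k$, and (3) gives

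$$s\,\Phi(h)(\theta/2)^k\le(h-\mu)\Phi(h).$$

This proves the claim. Part (i) follows by taking $h$ slightly above $\nu$, where a favored-agent mechanism has $\Phi(h)=1$.

*Part (ii).* Let $d=k-1\ge9$ and $\eta=4e^{-d/4}\le1/2$. Consider two families of $d$-wise independent events with the same marginal probabilities, whose sum is $\lambda$. Let $\pi$ and $\pi'$ be the probabilities of their unions. By the Bonferroni inequalities, both lie between the inclusion-exclusion sums truncated at orders $d-1$ and $d$. Hence $|\pi-\pi'|\le\lambda^d/d!$. We claim that

$$\pi\ge(1-\eta)\pi'.\tag{5}$$

The case $\lambda=0$ is trivial. If $0<\lambda\le d/4$, the second moment method gives $\pi'\ge\lambda/(1+\lambda)$. Therefore

$$|\pi-\pi'|/\pi'\le(1+\lambda)\lambda^{d-1}/d!\le2(e/4)^d\le\eta.$$

If $\lambda>d/4$, choose a subfamily whose probabilities sum to a number in $(d/4-1,d/4]$. Comparing it with mutually independent events gives $\pi\ge1-e^{1-d/4}-(e/4)^d\ge1-\eta$. This proves (5).

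Now take $\mathbb P\in\mathcal P_k$ with $\mathbb E[t_0]=\mu$. The mechanism overrules on the union of the events $\{x_j>\nu\}$, or of the events $\{x_j\ge\nu\}$. Given $t_0$, these events are almost surely $d$-wise independent with their unconditional probabilities. Let $\pi(t_0)$ be the conditional probability of their union, and let $\overline\pi$ be its essential supremum. By (5),

$$\mathbb E[\psi\,(y-t_0)]\ge\mathbb E\big[\pi(t_0)\big((\nu-a)-(t_0-a)\big)\big]\ge\overline\pi\big((1-\eta)(\nu-a)-(\mu-a)\big).$$

This is nonnegative because $\nu-a\ge(1+2\eta)(\mu-a)$ and $\eta\le1/2$. Lemma 2(i) completes the proof. $\blacksquare$

**Proof of Theorem 2.** Order the competitors so that $\overline x_1\ge\dots\ge\overline x_n$, and set $h=\overline x_k$. Consider a randomization over favored-agent mechanisms that is optimal. At $\underline{\boldsymbol\mu}$ it must choose the incumbent without verification, so it favors him with probability one. It therefore equals $\mathsf M(\Phi(y))$ for a nondecreasing function $\Phi$ with values in $[0,1]$. By the claim in the proof of Theorem 1, $\Phi$ vanishes on $(-\infty,h]$.

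Let $y'=\max_{1\le j<k}x_j$. If $y>h$, then $y=y'$. Hence $\Phi(y)=\Phi(y')$ everywhere. As $h>\overline\mu_0$, the function $\Delta=\mathbb 1_{y'>\overline\mu_0}-\Phi(y')$ is nonnegative and vanishes when $y'\le\overline\mu_0$.

Under any $\mathbb P\in\mathcal P_k$, the variables $y'$ and $t_0$ are independent. By (1), switching to $\mathsf M(\mathbb 1_{y'>\overline\mu_0})$ raises the expected payoff by at least

$$\mathbb E[\Delta\,(y'-t_0)]\ge\mathbb E[\Delta\,(y'-\overline\mu_0)]\ge0.$$

The gain is positive under the product distribution induced by the test $(\mu,\{1\})$ at level $h$. The randomization is thus dominated.

The hypothesis is an open condition on the data. To satisfy it, first choose all data except $\overline\mu_0$ and $c_1,\dots,c_n$, with $\overline t_j>\mu$ for all $j$. This determines $s$ and $\theta$. Then choose $h>\mu$ close to $\mu$, set $c_j=\overline t_j-h$, and take $\overline\mu_0\in(\mu,h)$. $\blacksquare$

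**Proof of Theorem 3(i).** Rosenthal's inequality [18] provides a constant $R\ge1$, depending only on $m$, such that bounded, nonnegative, independent random variables $z_j$ with sum $Z$ satisfy

$$\mathbb E[(Z-\mathbb E Z)^{2m}]\le R\Big(\sum_j\mathbb E[z_j^{2m}]+\Big(\sum_j\mathbb E[z_j^2]\Big)^m\Big).\tag{6}$$

Expanding the left-hand side shows that $2m$-wise independence suffices.

Set $\Lambda=4R(\mu-a)$ in (4). The asserted bound on $\psi$ follows from $Z/(1+Z)\ge\frac12\max_jz_j$. The mechanism $\mathsf M(N/n)$ is optimal by Lemma 2(ii), and (1) is affine in $\psi$. It remains to show that $\mathsf M(Z/(1+Z))$ is optimal.

Fix $\mathbb P\in\mathcal P_k$ with $\mathbb E[t_0]=\mu$. Let $\lambda=\mathbb E[Z]$, $V=\sum_jz_j^{m+1}$ and $v=\mathbb E[V]$. We may assume that $v>0$, since otherwise $Z=0$ almost surely.

If $Z>0$, then $y-\mu\ge\Lambda\max_jz_j^m$. Hence $Z(y-\mu)\ge\Lambda V$. Pairwise independence and $z_j\le1$ give $\mathbb E[V(1+Z)]\le v(2+\lambda)$. By the Cauchy–Schwarz inequality,

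$$\mathbb E\Big[\frac Z{1+Z}(y-\mu)\Big]\ge\Lambda\,\mathbb E\Big[\frac V{1+Z}\Big]\ge\frac{\Lambda v}{2+\lambda}\ge\frac{2R(\mu-a)v}{1+\lambda}.\tag{7}$$

Next, a finite geometric sum gives

$$\frac Z{1+Z}=1-\sum_{i=0}^{2m-1}\frac{(\lambda-Z)^i}{(1+\lambda)^{i+1}}-\frac{(Z-\lambda)^{2m}}{(1+\lambda)^{2m}(1+Z)}.$$

The polynomial part has degree $2m-1\le k-1$ in $Z$, so it is uncorrelated with $t_0$. The last fraction is nonnegative, and $\mu-t_0\le\mu-a$. Hence

$$\mathbb E\Big[\frac Z{1+Z}(t_0-\mu)\Big]\le(\mu-a)\frac{\mathbb E[(Z-\lambda)^{2m}]}{(1+\lambda)^{2m}}.$$

We have $\sum_j\mathbb E[z_j^{2m}]\le v$, and Hölder's inequality gives $(\sum_j\mathbb E[z_j^2])^m\le v\lambda^{m-1}$. By (6), the last display is at most

$$\frac{R(\mu-a)v(1+\lambda^{m-1})}{(1+\lambda)^{2m}}\le\frac{2R(\mu-a)v}{1+\lambda}.$$

Together with (7), this shows that $\mathbb E[\frac Z{1+Z}(y-t_0)]\ge0$. Lemma 2(i) applies. $\blacksquare$

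**Proof of Theorem 3(ii).** Set $r=2m$, $h=\mu+\varepsilon$ and $\delta=\varepsilon/s$. The letter $C$ denotes constants that depend only on $m$. We may assume that $\delta\le1/2$ and $n\ge2r$, since otherwise the bound holds for large $C_k$.

As $k\le r+1$, inequality (3) holds whenever $\sigma$ and the indicators of $B\subseteq[n]$ are $(r+1)$-wise independent. This family of constraints on $f$ is convex and invariant under permutations of $[n]$. We may therefore replace $f$ with its average over all permutations.

Let $F(L)$ be the mean of $f$ on a uniform subset of $[L]$, and set $G(L)=F(L)/L$. Then

$$0\le G(L)\le\frac1L,\qquad G(1)=\frac\theta{2n}\sum_{j\in[n]}\psi(\boldsymbol t^{\{j\},h}).$$

It suffices to prove that $G(1)\le C(1/n+\delta^{1/m})$.

**Step 1 (Test distributions).** Fix $L$ with $r+1\le L\le n$. Let $U$ be the uniform distribution on subsets of $[L]$, and take all norms with respect to $U$. Write $\chi_S(B)=(-1)^{|S\cap B|}$. A function has degree at most $d$ if it is a combination of the $\chi_S$ with $|S|\le d$. A distribution is *$d$-wise uniform* if each $\chi_S$ with $1\le|S|\le d$ has mean zero. Equivalently, any $d$ of the $L$ indicators are independent fair bits. We use two known facts.

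(a) Every function $P$ of degree at most $d$ satisfies $\|P\|_2\le3^d\|P\|_1$ [15, Chapter 9].

(b) Some uniform probability space with at most $2(2L)^m$ points carries $L$ fair bits that are $(2m+1)$-wise independent [1]. After flipping some of the bits, all of them vanish at one of these points.

Suppose that $D_+$ and $D_-$ are $r$-wise uniform and that their average is $(r+1)$-wise uniform. Draw a uniform sign $\sigma$ and then $B$ from $D_\sigma$. The sign and the indicators are $(r+1)$-wise independent. Writing $Df$ for the integral of $f$ with respect to $D$, we obtain from (3) that

$$|D_+f-D_-f|\le\delta\,(D_+f+D_-f).\tag{8}$$

Let $K=\sum_{S\subseteq[L],\,|S|\le r}\chi_S$, so that $\|K\|_2\le(L+1)^m\le(2L)^m$. Let $\xi$ be the unit mass at $\emptyset$ minus the signed measure $K\cdot U$. Then $\xi\chi_S=0$ for all $|S|\le r$. Set $H=3^{r+1}(2L)^m$.

By (a), we have $|\mathbb E_U[|K|P]|\le H\|P\|_1$ for all $P$ of degree at most $r+1$. The Hahn–Banach theorem yields a function $g$ with $|g|\le H$ and $\mathbb E_U[gP]=\mathbb E_U[|K|P]$ for all such $P$. Consequently,

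$$D_1=\big(1+(|K|-g)/H\big)\cdot U$$

is an $(r+1)$-wise uniform probability distribution with $D_1\ge|K|\cdot U/H$. By (b), there is also an $(r+1)$-wise uniform distribution $D_2$ with $D_2(\emptyset)\ge1/H$. Their average $D$ satisfies $D\ge|\xi|/(2H)$.

Applying (8) to the pair $D,U$ gives $Df\le3F(L)$. Applying it to the pair $D\pm\xi/(2H)$ gives $|\xi f|\le2H\delta\,Df$. As $f(\emptyset)=0$, we conclude that

$$|\mathbb E_U[Kf]|\le C\delta L^mF(L).\tag{9}$$

**Step 2 (Finite differences).** Write $\nabla F(L)=F(L)-F(L-1)$. Expanding $\chi_S=\prod_{j\in S}(2\cdot\mathbb 1_{j\notin B}-1)$ and using the symmetry of $f$, we obtain

$$\mathbb E_U[\chi_Sf]=\sum_{S'\subseteq S}(-1)^{|S|-|S'|}F(L-|S'|)=(-1)^{|S|}\nabla^{|S|}F(L).$$

Let $\Pi$ be the polynomial of degree at most $r$ that agrees with $F$ at $L-r,\dots,L$. Newton's backward formula gives

$$\mathbb E_U[Kf]=\sum_{i=0}^r(-1)^i\binom Li\nabla^iF(L)=\Pi(0).$$

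At these nodes, $G(l)$ equals $\Pi(0)/l$ plus a polynomial of degree less than $r$. By (9), for every $r+1\le L\le n$,

$$|\nabla^rG(L)|=\frac{r!\,|\Pi(0)|}{L(L-1)\cdots(L-r)}\le C\delta L^{-m}G(L).\tag{10}$$

**Step 3 (Extrapolation).** Fix an integer $\bar L$ with $2r\le\bar L\le n$, and let $\Gamma=\max_{1\le l\le\bar L}G(l)$. For $1\le l\le\bar L$, set

$$W(l)=\sum_{L=l+r}^{\bar L}\binom{L-l-1}{r-1}\nabla^rG(L).$$

As $r$ is even, repeated use of Pascal's rule gives $\nabla^rW=\nabla^rG$ on $\{r+1,\dots,\bar L\}$. Hence $G-W$ agrees on $\{1,\dots,\bar L\}$ with a polynomial of degree less than $r$. By (10),

$$|W(l)|\le C\delta\,\Gamma\sum_{L=1}^{\bar L}L^{r-1-m}\le C\delta\bar L^m\Gamma.$$

Interpolate $G-W$ at the $r$ nodes $\bar L-i\lfloor\bar L/(2r)\rfloor$, $i=0,\dots,r-1$. These nodes are at least $\bar L/2$, so $G\le2/\bar L$ there. They are at least $\bar L/(4r)$ apart, so each Lagrange basis polynomial is bounded in absolute value by $(4r)^{r-1}$ on $[1,\bar L]$. Thus, for a constant $C'$ depending only on $m$,

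$$\Gamma\le C'\big(1/\bar L+\delta\bar L^m\Gamma\big).$$

Choose $\bar L=\min\{n,\lfloor(2C'\delta)^{-1/m}\rfloor\}$. If this number is less than $2r$, then $\delta^{1/m}$ is bounded below by a constant, and the claim is trivial. Otherwise,

$$G(1)\le\Gamma\le2C'/\bar L\le C(1/n+\delta^{1/m}).\qquad\blacksquare$$

**Proof of Theorem 4.** Let $Q$ attain $\rho=\rho(n,k-1)$. By Lemma 2(ii), $\mathsf M(Q(N))$ is optimal. Take $\mathbb P\in\mathcal P_{n+1}$ and condition on $\boldsymbol t_{-0}$.

If $N=0$, this mechanism and the benchmark have the same nonnegative conditional surplus $\mathbb E[t_0]-\mu$. If $N\ge1$, the benchmark has a conditional surplus $\Sigma\ge y-\mu>0$, and the mechanism has conditional surplus

$$(1-Q(N))(\mathbb E[t_0]-\mu)+Q(N)\Sigma\ge\rho\,\Sigma.$$

Thus $\gamma_k^\star\ge\rho$. The remaining lower bounds, including $\gamma_2^\star\ge1/n$, follow from Lemma 3 and $\operatorname{artanh}x\ge x$.

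For the upper bound, take any optimal mechanism with surplus share $\gamma$. For small $\varepsilon>0$, write $\psi_\varepsilon(A)=\psi(\boldsymbol t^{A,\mu+\varepsilon})$. The test $(\mu,\{j\})$ at level $\mu+\varepsilon$ induces a product distribution under which the benchmark's surplus is $\theta\varepsilon$. By (2), the surplus of the given mechanism is at most $\theta\varepsilon\,\psi_\varepsilon(\{j\})$. Hence $\psi_\varepsilon(\{j\})\ge\gamma$ for every $j$.

There are finitely many sets $A$, so $\psi_\varepsilon$ has a limit point $\psi_0$ as $\varepsilon\downarrow0$. It takes values in $[0,1]$ and satisfies $\psi_0(\emptyset)=0$ and $\psi_0(\{j\})\ge\gamma$. Let $f_0$ be the corresponding limit of $f$.

Let $B$ be a uniform subset of $[n]$, and let $\sigma=(-1)^{|S\cap B|}$ for some $S$ with $|S|\ge k$. Then $\sigma$ and the indicators of $B$ are $k$-wise independent. Passing to the limit in (3) gives $\mathbb E[\sigma f_0(B)]=0$. Hence $f_0$ is a multilinear polynomial of degree at most $k-1$ in the indicators. Random deletion multiplies each coefficient of degree $i$ by $\theta^i\ne0$, so the same holds for $\psi_0$.

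Let $Q(l)$ be the average of $\psi_0$ over sets of size $l$. A monomial of degree $i$ averages to $\binom li/\binom ni$. Thus $Q$ is an admissible polynomial of degree at most $k-1$ with $Q(1)\ge\gamma$. Lemma 3 gives the upper bounds. $\blacksquare$

**Proof of Theorem 5.**

**Step 1 (Sufficiency in (i)).** If $n(\nu)=0$, the mechanism always chooses the incumbent and is optimal. Otherwise, let $Q$ attain $\rho(n(\nu),k-1)\ge\kappa(\nu)$. Let $N'$ count the competitors with $x_j>\nu$, and set $Y=Q(N')(\nu-a)/(\mu-a)$. We claim that

$$\mathbb 1_{y>\nu}\min\{c_0,t_0-y\}\le Y\,(t_0-\mu).\tag{11}$$

Both sides vanish if $N'=0$. If $N'\ge1$, then $\kappa(\nu)\le Q(N')\le1$. The upper bound shows that $t_0-\nu\le Y(t_0-\mu)$ at $t_0=a$. The lower bound shows the same at $t_0=\nu+w(\nu)$. By linearity, the inequality holds between these two points.

If $\nu+w(\nu)<b$, then $w(\nu)=c_0$, and $Y(t_0-\mu)\ge c_0$ for all $t_0\ge\nu+w(\nu)$. This proves (11).

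For $\mathbb P\in\widehat{\mathcal P}_k$ with $\mathbb E[t_0]=\mu$, the right-hand side of (11) has mean zero, as in the proof of Lemma 2(ii). Lemma 2(i) gives optimality.

**Step 2 (An extremal test).** Fix $h\in(\mu,b)$ with $n'=|J(h)|\ge1$, and let $\rho=\rho(n',k-1)$. By linear programming duality, there are $v_l,v_l'\ge0$, $l\in[n']$, with

$$\sum_lv_l=\rho,\qquad\sum_lv_l'=1,\qquad\sum_lv_l\,l^i=\sum_lv_l'\,l^i\quad(i=1,\dots,k-1).$$

Let $\beta=h+w(h)$ and $\alpha=(\mu-a)/(\beta-a)$. Set $\tau=\beta$ with probability $\alpha$, and $\tau=a$ otherwise. Given $\tau=\beta$, let $|B|=l$ with probability $\theta v_l'$. Given $\tau=a$, let $|B|=l$ with probability $\theta v_l$. The remaining mass goes to $B=\emptyset$. Given its size and $\tau$, let $B$ be uniform among the subsets of $J(h)$ of that size.

This is a test at level $h$. For $S\subseteq J(h)$ with $1\le|S|\le k-1$, the probability that $S\subseteq B$ given $|B|=l$ is a polynomial in $l$ of degree at most $k-1$ without constant term. The moment equations show that the probability of $S\subseteq B$ does not depend on $\tau$. By inclusion-exclusion, $\tau$ is independent of $B\cap S$ whenever $|S|\le k-1$. We also record that

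$$\alpha\,w(h)=(1-\alpha)(h-a)\kappa(h).\tag{12}$$

**Step 3 (Necessity in (i)).** Suppose that $\kappa(\nu)>\rho(n(\nu),k-1)$. Then $\nu<b$ and $n(\nu)\ge1$. Choose $h\in(\nu,b)$ so close to $\nu$ that $|J(h)|=n(\nu)$ and $\kappa(h)>\rho$.

Use the types $(\tau,\boldsymbol t^{B,h})$ from Step 2 without random deletion. Each competitor belongs to $B$ with probability at most $\theta$, so this distribution lies in $\widehat{\mathcal P}_k$. By (1) and (12), the mechanism $\mathsf M(\mathbb 1_{y>\nu})$ satisfies

$$\mathbb E[u]-\mu=\mathbb E[\mathbb 1_{B\ne\emptyset}(h-\tau)]=\theta(1-\alpha)(h-a)\big(\rho-\kappa(h)\big)<0.$$

It is therefore not optimal.

**Step 4 (Part (ii)).** Here $J(h)=[n]$. Let $\underline\psi=\min_{A\ne\emptyset}\psi(\boldsymbol t^{A,h})$. Then $f(\emptyset)=0$, and $\theta\underline\psi\le f(B)\le1$ for $B\ne\emptyset$. Applying Lemma 1 to the test from Step 2 and using (12), we obtain

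$$0\le\mathbb E[f(B)(h-\tau)]\le\theta(1-\alpha)(h-a)\big(\rho-\kappa(h)\,\theta\,\underline\psi\big).$$

Hence $\underline\psi\le\rho/(\theta\kappa(h))$. $\blacksquare$
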